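# The price of isotropic convergence in cumulant-based blind source separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulant-based iterative inversion algorithm of Cruces, Castedo and Cichocki separates sources in Gaussian noise without prewhitening, and it removes all interference terms at the same local rate. We show that this isotropy has a price, and we quantify it. We consider real sources, exact cumulants of order $1+\beta$ and small step-sizes. We allow any smooth memoryless rule that is driven by the same cross-cumulant matrix and corrects scale errors without creating interference. Suppose that its linearization at separation is symmetric, and that the ratio of its fastest to its slowest interference rate is at most a constant below $(\beta+2)/(\beta-2)$. Then, with enough sources, the rule has an attracting non-separating solution. A weaker bound holds without symmetry. Conversely, let $\beta$ be odd and let the source cumulants share a sign. A rule with two rates then makes every non-separating solution unstable, for every number of sources, at a ratio $1+4/\beta+O(\beta^{-2})$. This matches the lower bound up to the error term. The least ratio that gives all these solutions a non-oscillatory escape direction is exactly $((\beta+2)/(\beta-2))^2$. For kurtoses of one sign, a ratio of 5 is therefore necessary and a ratio of 25 is sufficient.

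## 1. Introduction

In blind source separation (BSS) one observes $\mathbf x=\mathbf A\mathbf s+\mathbf e$, where $\mathbf A$ is an unknown invertible $N\times N$ matrix, $\mathbf s$ has real independent components, and $\mathbf e$ is Gaussian noise independent of $\mathbf s$. The outputs $\mathbf y=\mathbf B\mathbf x$ are separated when $\mathbf G=\mathbf B\mathbf A$ has a single non-zero entry in each row and column. We fix an integer $\beta\ge2$ and suppose that the source cumulants of order $1+\beta$ are non-zero and scaled to $\pm1$.

Noise of unknown covariance makes prewhitening unreliable. Cruces, Castedo and Cichocki [7] avoid that step with the cumulant-based iterative inversion (CII) algorithm

$$\mathbf B^{(n+1)}=\mathbf B^{(n)}-\mu\,\boldsymbol\Delta\,\mathbf B^{(n)},\qquad \boldsymbol\Delta=\mathbf C^{1,\beta}_{y,y}\mathbf S_y-\mathbf I. \tag{1}$$

Here $\mathbf C^{1,\beta}_{y,y}$ has entries $Cum(y_i,y_j,\ldots,y_j)$, with $y_j$ repeated $\beta$ times, and the diagonal matrix $\mathbf S_y$ holds the signs of the output cumulants. The distinctive property of (1) is *isotropy*: near separation, all interference terms decay at one rate, whatever the source distributions. The equation $\boldsymbol\Delta=\mathbf 0$ also has non-separating, or *deceptive*, solutions. Appendices B and C of [7] argue that these are built from Hadamard matrices and are all unstable.

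Deceptive attractors are known to be absent in several related settings. After prewhitening, this holds for kurtosis-based deflation [8] and for the maximization of the entrywise $\ell_4$ norm over the orthogonal group (see [11] for a proof and its history). The noise-invariant methods of [1,3,13] restore orthogonality by means of an additional cumulant matrix. Without orthogonality the situation is richer. For odd $\beta$ and cumulants of one sign, the solutions of $\boldsymbol\Delta=\mathbf 0$ are the Auerbach bases of $\ell^N_{1+\beta}$ [14], and the classification in [12] contains non-Hadamard ones already for $N=3$. Algorithm (1) is also a descent–ascent method for the cost function of [7]. Unequal rates are known to change which critical points attract such methods, both in the limit of an infinite ratio [10] and beyond a finite ratio that depends on the critical point [9].

In this paper we ask whether *any* rule driven by $\boldsymbol\Delta$ can be nearly isotropic and free of deceptive attractors. For small steps and many sources the answer is negative. We construct a single deceptive solution that attracts all rules whose anisotropy is below an explicit constant. The CII algorithm is one of them, so the conclusion of Appendices B and C of [7] fails in general. The step that fails is (B.4), which presumes orthogonal rows; the local theorems of [7] are unaffected.

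We then show, for odd $\beta$ and cumulants of one sign, that a fixed anisotropy destabilizes all deceptive solutions in all dimensions. Unlike the thresholds of [9], ours are uniform over the critical points and over $N$, and the lower bound covers arbitrary preconditioners. For rules with a symmetric linearization, the two bounds agree to leading order as $\beta$ grows. If the escape is required to be non-oscillatory, they agree exactly. All these results concern fixed points, and we do not prove global convergence of any rule.

Section 2 defines the rules and their anisotropy. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 treats several cumulant orders and time-varying rules, Section 6 gives explicit numbers of sources, and Section 7 concludes.

We write $\odot$ for entrywise products and powers, $\mathbf 1$ for the all-ones vector, and $a_+=\max(a,0)$. Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. Calligraphic letters denote linear operators on matrices. They carry the operator norm and are extended to complex matrices when needed. The identity is $\mathcal I$, the transposition is $\mathcal K\mathbf E=\mathbf E^T$, and $\mathbb O$ is the space of matrices with zero diagonal. The diagonal matrix of source cumulants is $\mathbf S_s$.

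## 2. Separation rules and their anisotropy

A *rule* is a serial update, in the sense of [6], of the form

$$\mathbf B^{(n+1)}=\mathbf B^{(n)}-\mu\,F(\boldsymbol\Delta)\,\mathbf B^{(n)}. \tag{2}$$

The matrix function $F$ may depend on $N$ and on $\mathbf S_y$. We make two assumptions.

- $F$ is continuously differentiable near $\mathbf 0$, and $F(\mathbf 0)=\mathbf 0$.
- The derivative $F'(\mathbf 0)$ maps diagonal matrices to diagonal matrices, and its restriction to them has eigenvalues with positive real parts.

The second assumption says that, to first order, scale errors are corrected and create no interference. The *rate operator* $\mathcal R:\mathbb O\to\mathbb O$ sends $\mathbf E$ to the off-diagonal part of $F'(\mathbf 0)\mathbf E$.

Since cumulants are multilinear and the higher cumulants of the noise vanish,

$$\boldsymbol\Delta=\mathbf G\mathbf S_s(\mathbf G^{\odot\beta})^T\mathbf S_y-\mathbf I.$$

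We only need solutions at which $\mathbf S_y=\mathbf S_s$ and $\mathbf G$ commutes with $\mathbf S_s$. When $\beta$ is odd and the source cumulants share a sign, every solution is of this kind. Such a solution satisfies

$$\mathbf G(\mathbf G^{\odot\beta})^T=\mathbf I. \tag{3}$$

Replace $\mathbf G$ by $(\mathbf I+\mathbf E)\mathbf G$, and note that any matrix supported on the non-zero entries of $\mathbf G$ commutes with $\mathbf S_s$. This gives $\boldsymbol\Delta=\mathcal J\mathbf E+O(\|\mathbf E\|^2)$, where

$$\mathcal J=\mathcal I+\beta\mathcal K\mathcal Q,\qquad \mathcal Q\mathbf E=\big(\mathbf G^{\odot(\beta-1)}\odot(\mathbf E\mathbf G)\big)\mathbf G^T. \tag{4}$$

The operator $\mathcal Q$ acts on the $i$th row of $\mathbf E$ through the symmetric matrix

$$\mathbf Q_i=\mathbf G\mathbf D_i\mathbf G^T,\qquad \mathbf D_i=diag(G_{i1}^{\beta-1},\ldots,G_{iN}^{\beta-1}). \tag{5}$$

By (3), $\mathcal Q$ fixes every diagonal matrix. Being symmetric, it also preserves $\mathbb O$, and so does $\mathcal J$.

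The linearization of (2) is $\mathbf E\mapsto\mathbf E-\mu F'(\mathbf 0)\mathcal J\mathbf E$. The operator $F'(\mathbf 0)\mathcal J$ is block triangular. Its block on the diagonal matrices is $(1+\beta)F'(\mathbf 0)$, so stability is decided by the other block, $\mathcal R\mathcal J$ on $\mathbb O$. We call the solution

- *attracting* if all eigenvalues of this block have positive real part;
- *unstable* if one of them has negative real part;
- *monotonically unstable* if one of them is real and negative.

An attracting solution is exponentially stable for all sufficiently small $\mu>0$. An unstable one is unstable for every $\mu>0$.

At $\mathbf G=\mathbf I$ we have $\mathcal Q=0$ on $\mathbb O$. The interference therefore evolves under $\mathcal I-\mu\mathcal R$, and it decays isotropically when $\mathcal R$ is a positive multiple of $\mathcal I$.

**Definition.** A rule has *anisotropy at most* $\theta$, where $0\le\theta<1$, if $\|c\mathcal R-\mathcal I\|\le\theta$ for some $c>0$.

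For symmetric $\mathcal R$, this means that $\mathcal R$ is positive definite and that the ratio of its largest to its smallest eigenvalue is at most

$$\gamma=\frac{1+\theta}{1-\theta}.$$

The main example is the *two-rate rule*

$$F(\boldsymbol\Delta)=\boldsymbol\Delta-\theta\boldsymbol\Delta^T,\qquad |\theta|<1. \tag{6}$$

It removes symmetric interference at rate $1-\theta$ and skew-symmetric interference at rate $1+\theta$. The CII algorithm is the case $\theta=0$.

Three constants will appear:

$$\theta_1=\frac{2}{\sqrt{\beta^2+4}},\qquad \theta_2=\frac2\beta,\qquad \theta_3=\frac{4\beta}{\beta^2+4}. \tag{7}$$

For $\beta>2$, the ratios that correspond to $\theta_2$ and $\theta_3$ are $(\beta+2)/(\beta-2)$ and its square.

## 3. A lower bound on the anisotropy

To destabilize a solution, $\mathcal R$ must turn some vector $\mathcal J\mathbf E$ into $\lambda\mathbf E$ with $\operatorname{Re}\lambda\le0$. We construct solutions at which this always requires a large turn.

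Call an operator $\mathcal J$ an *$\varepsilon$-shear* if there is a symmetric operator $\mathcal P$ such that

$$0\preceq\mathcal P\preceq\mathcal I,\qquad \mathcal P\mathcal K\mathcal P\succeq-\varepsilon\mathcal I,\qquad \|\mathcal J-\mathcal I-\beta\mathcal K\mathcal P\|\le\varepsilon. \tag{8}$$

### 3.1. Deceptive solutions from projective planes

Let $q\ge3$ be a prime power, let $n_q=q^2+q+1$, and let $\mathbf M$ be the $n_q\times n_q$ incidence matrix of a projective plane of order $q$. Each row and column of $\mathbf M$ contains $q+1$ ones, and two distinct rows share exactly one. Put

$$\mathbf G_q=c\,\big(\mathbf M+t(\mathbf 1\mathbf 1^T-\mathbf M)\big). \tag{9}$$

Orthogonal matrices of this form were used in [2] to study the $\ell_1$ norm on the orthogonal group. We choose $t$ differently.

The off-diagonal entries of $\mathbf G_q(\mathbf G_q^{\odot\beta})^T$ equal $c^{1+\beta}\chi(t)$, where

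$$\chi(t)=1+qt+qt^\beta\big(1+(q-1)t\big).$$

The diagonal entries equal $c^{1+\beta}[\chi(t)+q(1-t)(1-t^\beta)]$. Now $\chi(0)=1$, $\chi(-1/q)=(-1/q)^\beta$ and $\chi(-1/(q-1))<0$. Hence $\chi$ has a root with

$$-\frac1q<t<0\quad(\beta\text{ odd}),\qquad -\frac1{q-1}<t<-\frac1q\quad(\beta\text{ even}). \tag{10}$$

We take this root, and define $c>0$ by $c^{1+\beta}q(1-t)(1-t^\beta)=1$. Then $\mathbf G_q$ satisfies (3).

Suppose that the first $n_q$ source cumulants share a sign. Then $\mathbf G=\mathbf G_q\oplus\mathbf I$ commutes with $\mathbf S_s$ and has $\mathbf S_y=\mathbf S_s$. It is a deceptive solution, in which each of the first $n_q$ outputs mixes $q+1$ sources with equal dominant coefficients.

**Lemma 1.** *At $\mathbf G_q\oplus\mathbf I$, the operator $\mathcal J$ is an $\varepsilon$-shear with $\varepsilon\le C_\beta/q$, where $C_\beta$ depends only on $\beta$.*

The proof is in Appendix A. It rests on the fact that $\mathbf M$ has no $2\times2$ submatrix of ones.

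### 3.2. How far a shear can turn a vector

**Lemma 2.** *Let $k\in\{1,2,3\}$ and $0\le\theta<\theta_k$. There is an $\varepsilon>0$, independent of $N$, such that every $\varepsilon$-shear satisfies*

$$\|\mathcal J\mathbf E-\lambda\mathbf E\|>\theta\,\|\mathcal J\mathbf E\| \tag{11}$$

*for all complex $\mathbf E\ne\mathbf 0$ and all $\lambda$ with $\operatorname{Re}\lambda\le0$, under the following restrictions: none if $k=1$; $\operatorname{Re}\langle\mathcal J\mathbf E,\mathbf E\rangle\le0$ if $k=2$; $\mathbf E$ and $\lambda$ real if $k=3$.*

**Proof.** Let $\|\mathbf E\|=1$ and $\varepsilon\le1$. Write $\mathcal J\mathbf E=(a+\mathrm ib)\mathbf E+\mathbf E_\perp$, with $\mathbf E_\perp$ orthogonal to $\mathbf E$. Put $h=\|\mathbf E_\perp\|$, $\rho=\|\mathcal J\mathbf E\|$ and $d=\|\mathcal J\mathbf E-\mathbf E\|$. Then

$$\rho^2=a^2+b^2+h^2,\qquad d^2=(a-1)^2+b^2+h^2=\rho^2+1-2a.$$

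Let $\mathbf X=\mathcal P\mathbf E$ and $\mathbf Y=\mathbf E-\mathbf X$. Since $0\preceq\mathcal P\preceq\mathcal I$, we have $\|\mathbf Y\|^2\le1-\|\mathbf X\|^2$. Up to errors of at most $\varepsilon$,

$$d=\beta\|\mathbf X\|,\qquad a-1+\mathrm ib=\beta\langle\mathcal K\mathbf X,\mathbf X\rangle+\beta\langle\mathcal K\mathbf X,\mathbf Y\rangle.$$

The number $\langle\mathcal K\mathbf X,\mathbf X\rangle$ is real and at least $-\varepsilon$. So the distance from $a-1+\mathrm ib$ to the half-line $[0,\infty)$ is at most $\beta\|\mathbf X\|\|\mathbf Y\|+O(\varepsilon)$. Squaring gives

$$(1-a)_+^2+b^2\le d^2-d^4/\beta^2+O(\varepsilon),$$

or equivalently

$$d^4\le\beta^2H^2+O(\varepsilon),\qquad H=\big(h^2+(a-1)_+^2\big)^{1/2}. \tag{12}$$

The implied constants depend only on $\beta$. If (11) fails, then $\operatorname{Re}\lambda\le0$ implies

$$h^2+a_+^2\le\theta^2\rho^2. \tag{13}$$

Suppose that (11) fails along a sequence with $\varepsilon\to0$. The numbers $a,b,h$ are bounded, so we can pass to a limit that satisfies (13) and $d^2\le\beta H$. In this limit $\rho>0$, because $\rho=0$ would give $d=1$ and $H=0$.

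*Case $k=1$.* Put $\tau=a_+$ if $a\le1$, and $\tau=\sqrt{2a-1}$ otherwise. Then $H^2+\tau^2=h^2+a_+^2$. Moreover $d^2+2\tau\ge2\rho$. For $a\le1$ this follows from $d^2+2\tau\ge\rho^2+1$. For $a>1$ it follows by squaring, since $\tau>1$ and $\rho^2=d^2+\tau^2$. The Cauchy–Schwarz inequality and (13) now give

$$2\rho\le\beta H+2\tau\le\sqrt{\beta^2+4}\;\theta\rho,$$

which contradicts $\theta<\theta_1$.

*Case $k=2$.* Here $a\le0$, so $2\rho\le d^2\le\beta h\le\beta\theta\rho$. This contradicts $\theta<\theta_2$.

*Case $k=3$.* Here $b=0$. Since $\theta<1$, inequality (13) forces $a\le-\rho\sqrt{1-\theta^2}$. Hence

$$2\rho\big(1+\sqrt{1-\theta^2}\big)\le d^2\le\beta\theta\rho.$$

Substituting $\theta=\sin\psi$ shows that, for $0\le\theta\le1$,

$$\beta\theta\ge2+2\sqrt{1-\theta^2}\iff\tan\frac\psi2\ge\frac2\beta\iff\theta\ge\theta_3. \tag{14}$$

This is again a contradiction. $\square$

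### 3.3. The bound

**Theorem 1.** *Let $\beta\ge2$ and $0\le\theta<\theta_3$. There is an $N_0=N_0(\beta,\theta)$ with the following property. For any $N\ge N_0$ sources with cumulants $\pm1$ of order $1+\beta$, there is a deceptive solution such that, for every rule of anisotropy at most $\theta$:*

1. *the solution is attracting if $\theta<\theta_1$;*
2. *it is attracting if $\theta<\theta_2$ and $\mathcal R$ is symmetric;*
3. *it is not monotonically unstable.*

**Proof.** Take $\varepsilon$ from Lemma 2, small enough for each $k$ with $\theta<\theta_k$. Choose a prime power $q\ge\max(3,C_\beta/\varepsilon)$ and put $N_0=2n_q-1$. At least $n_q$ source cumulants share a sign. After reordering the sources, we use the solution $\mathbf G_q\oplus\mathbf I$. It has the same $\mathbf S_y$ as $\mathbf G=\mathbf I$, so the rule has the same rate operator at both points.

Rescale $\mathcal R$ so that $\|\mathcal R-\mathcal I\|\le\theta$. Suppose that $\mathcal R\mathcal J\mathbf E=\lambda\mathbf E$, where $\mathbf E\neq\mathbf 0$ has zero diagonal and $\operatorname{Re}\lambda\le0$. Then

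$$\|\mathcal J\mathbf E-\lambda\mathbf E\|=\|(\mathcal I-\mathcal R)\mathcal J\mathbf E\|\le\theta\|\mathcal J\mathbf E\|.$$

If $\theta<\theta_1$, this contradicts Lemmas 1 and 2 with $k=1$. If $\mathcal R$ is symmetric, it is positive definite, so $\langle\mathcal J\mathbf E,\mathbf E\rangle=\lambda\langle\mathcal R^{-1}\mathbf E,\mathbf E\rangle$ has non-positive real part. For $\theta<\theta_2$, the case $k=2$ then gives a contradiction. Finally, if $\lambda$ is real we can take $\mathbf E$ real, and the case $k=3$ applies. $\square$

For third-order cumulants, $\beta=2$ and $\theta_2=1$. Thus no symmetric rate operator whose ratio of rates stays bounded as $N$ grows can avoid deceptive attractors.

## 4. Rules without deceptive attractors

In this section $\beta\ge3$ is odd and the source cumulants share a sign. We use the rule (6), for which $\mathcal R=\mathcal I-\theta\mathcal K$. Unless stated otherwise, operators, traces and norms are taken on $\mathbb O$. By (5), $\mathcal Q$ is positive semidefinite.

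### 4.1. Two properties of the solutions

The first lemma replaces a classification of the solutions.

**Lemma 3.** *Let $p=2/(\beta-1)$. At every deceptive solution,*

$$0<tr\,\mathcal Q^{p}\le tr\,\mathcal Q^{1+p}.$$

*In particular, $\|\mathcal Q\|\ge1$.*

**Proof.** The matrix $\mathbf Q_i$ has the same eigenvalues as $\mathbf D_i^{1/2}\mathbf G^T\mathbf G\mathbf D_i^{1/2}$. The diagonal entries of the latter are $d_{ij}=G_{ij}^{\beta-1}m_j$, where $m_j=\sum_kG_{kj}^2$. Since $0<p\le1$, the function $x^p$ is concave and $x^{1+p}$ is convex. Jensen's inequality gives

$$tr\,\mathbf Q_i^p\le\sum_jd_{ij}^p,\qquad \sum_jd_{ij}^{1+p}\le tr\,\mathbf Q_i^{1+p}.$$

By (3) we also have $(\mathbf G^{\odot\beta})^T\mathbf G=\mathbf I$, so $\sum_iG_{ij}^{1+\beta}=1$ for every $j$. Therefore

$$\sum_id_{ij}^p=m_j^p\sum_iG_{ij}^2=m_j^{1+p}=m_j^{1+p}\sum_iG_{ij}^{1+\beta}=\sum_id_{ij}^{1+p}.$$

This proves the trace inequality on the space of all matrices. The diagonal matrices contribute $N$ to each side, so it also holds on $\mathbb O$.

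If $\mathcal Q$ vanished on $\mathbb O$, every $\mathbf Q_i$ would have rank one. So would every $\mathbf D_i$, and $\mathbf G$ would be separating. The last assertion follows from $tr\,\mathcal Q^{1+p}\le\|\mathcal Q\|\,tr\,\mathcal Q^p$. $\square$

The second lemma turns the non-symmetric eigenvalue problem into a symmetric quadratic one. It is proved in Appendix B.

**Lemma 4.** *Suppose that $\mathcal Q\succeq0$, and put $\mathcal L=\mathcal Q^{1/2}\mathcal K\mathcal Q^{1/2}$. A number $\lambda\ne1\pm\theta$ is an eigenvalue of $(\mathcal I-\theta\mathcal K)\mathcal J$ if and only if*

$$\mathcal T(\lambda)=\lambda^2\mathcal I-\lambda(2\mathcal I+\beta\mathcal L-\beta\theta\mathcal Q)+(1-\theta^2)(\mathcal I+\beta\mathcal L) \tag{15}$$

*is singular.*

### 4.2. The exact threshold for monotone escape

**Theorem 2.** *Let $\beta\ge3$ be odd, let the source cumulants share a sign, and let $\theta_3\le\theta<1$. For every $N$, every deceptive solution is monotonically unstable for the rule (6), with a real eigenvalue $\lambda\le-\sqrt{1-\theta^2}$. No family of rules whose anisotropy is at most a constant below $\theta_3$ makes all deceptive solutions monotonically unstable for all $N$.*

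**Proof.** Since $\mathcal Q$ acts row by row, it has a unit eigenvector $\mathbf Y\in\mathbb O$ for the eigenvalue $\|\mathcal Q\|$ that is supported on one row. The supports of $\mathbf Y$ and $\mathbf Y^T$ are disjoint, so $\langle\mathcal L\mathbf Y,\mathbf Y\rangle=0$. With $\sigma=\sqrt{1-\theta^2}$, we obtain

$$\langle\mathcal T(-\sigma)\mathbf Y,\mathbf Y\rangle=\sigma\big(2+2\sigma-\beta\theta\|\mathcal Q\|\big).$$

For real $\lambda$ the operator $\mathcal T(\lambda)$ is symmetric, and it is positive definite as $\lambda\to-\infty$. By continuity of its least eigenvalue, it is singular at some $\lambda\le-\sigma$ whenever

$$\beta\theta\|\mathcal Q\|\ge2+2\sigma. \tag{16}$$

Lemma 3 and (14) give (16) for $\theta\ge\theta_3$, and Lemma 4 proves the first assertion. The second is part 3 of Theorem 1. $\square$

The escape rate is thus at least the geometric mean of the two convergence rates $1\pm\theta$, at every deceptive solution and in every dimension.

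### 4.3. Sharpness of the lower bound at high orders

For large $\beta$, the constant $\theta_3$ is about twice $\theta_2$. To close this gap we must also detect complex unstable eigenvalues. We use two standard facts [4, Chapters II and IV]. For $0<p\le1$, let $\sigma_p(\mathcal X)$ be the sum of the $p$th powers of the singular values of $\mathcal X$. Weyl's inequality states that $\sum_j|\lambda_j(\mathcal X)|^p\le\sigma_p(\mathcal X)$. Rotfel'd's inequality states that $\sigma_p(\mathcal X+\mathcal Y)\le\sigma_p(\mathcal X)+\sigma_p(\mathcal Y)$.

**Theorem 3.** *Let $\beta\ge13$ be odd, let the source cumulants share a sign, and put $p=2/(\beta-1)$ and*

$$\bar\theta=\frac2\beta\,24^{p}\Big[1+\big((\beta/4)^p-1\big)^2\Big]=\frac2\beta+O(\beta^{-2}).$$

*If $\bar\theta<\theta<1$, then for every $N$ every deceptive solution is unstable for the rule (6).*

**Proof.** Since $\theta_3<1/3$, Theorem 2 lets us assume that $2/\beta<\theta\le1/3$. Suppose that a deceptive solution is not unstable. Then (16) fails, so $\|\mathcal Q\|\le4/(\beta\theta)$. Moreover, the $n=N(N-1)$ eigenvalues $w_j$ of

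$$\mathcal W=\mathcal I-\mathcal R\mathcal J=\theta\mathcal K-\beta(\mathcal K-\theta\mathcal I)\mathcal Q$$

satisfy $\operatorname{Re}w_j\le1$. On $\mathbb O$ we have $tr\,\mathcal K=tr\,\mathcal K\mathcal Q=0$, because $\mathcal Q$ preserves rows and $\mathcal K$ moves each off-diagonal entry to another row. Hence

$$\sum_j\operatorname{Re}w_j=\beta\theta\,tr\,\mathcal Q. \tag{17}$$

We next bound the number of eigenvalues that can contribute to this sum. We have

$$\frac{\theta\mathcal I\pm\mathcal W}{2\theta}=\frac{\mathcal I\pm\mathcal K}{2}\mp\frac{\beta}{2\theta}(\mathcal K-\theta\mathcal I)\mathcal Q,$$

and $(\mathcal I\pm\mathcal K)/2$ is an orthogonal projection of rank $n/2$. The inequalities of Weyl and Rotfel'd give

$$\sum_j\Big|\frac{\theta\pm w_j}{2\theta}\Big|^p\le\frac n2+\Big(\frac{\beta(1+\theta)}{2\theta}\Big)^ptr\,\mathcal Q^p. \tag{18}$$

Put $\xi=((1-\theta)/(2\theta))^p$ and $\alpha=1/(2\xi-1)$. Since $1\le\xi\le(1-\theta)/(2\theta)$, we have $\alpha\ge\theta$. Define

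$$g(x)=(\alpha+\theta)\Big|\frac{\theta+x}{2\theta}\Big|^p+(\alpha-\theta)\Big|\frac{\theta-x}{2\theta}\Big|^p-\alpha.$$

Then $g(\pm\theta)=\pm\theta$ and $g(1)\ge2\alpha\xi-\alpha=1$. The function $g$ is concave on $[-\theta,\theta]$ and on $[\theta,1]$, and it is at least $-\theta$ on $(-\infty,-\theta]$. Consequently $g(x)\ge x$ for all $x\le1$.

Apply this at $x=\operatorname{Re}w_j$, sum over $j$, and use (17) and (18). The terms proportional to $n$ cancel, leaving

$$\beta\theta\,tr\,\mathcal Q\le2\alpha\Big(\frac{\beta(1+\theta)}{2\theta}\Big)^ptr\,\mathcal Q^p.$$

By Lemma 3, $tr\,\mathcal Q>0$ and $tr\,\mathcal Q^p\le tr\,\mathcal Q^{1+p}\le(4/(\beta\theta))^p\,tr\,\mathcal Q$. Therefore

$$\beta\theta\le\frac{2\xi^2}{2\xi-1}\Big(\frac{8(1+\theta)}{(1-\theta)^2}\Big)^p\le2\cdot24^p\,\big[1+(\xi-1)^2\big].$$

Finally, $\theta>2/\beta$ gives $\xi\le(\beta/4)^p$. So $\theta\le\bar\theta$, a contradiction. $\square$

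For odd $\beta\ge3$ and cumulants of one sign, let $\gamma^*(\beta)$ be the infimum of the numbers $\gamma$ with the following property: for every $N$, some rule with a symmetric positive definite rate operator and a ratio of rates at most $\gamma$ has no attracting deceptive solution. Theorems 1–3 give the following.

**Corollary.** *For odd $\beta\ge3$,*

$$\frac{\beta+2}{\beta-2}\le\gamma^*(\beta)\le\Big(\frac{\beta+2}{\beta-2}\Big)^2,$$

*and $\gamma^*(\beta)=1+4/\beta+O(\beta^{-2})$ as $\beta\to\infty$.*

## 5. Extensions

### 5.1. Several cumulant orders

The generalized algorithm of [7] replaces $\boldsymbol\Delta$ by

$$\boldsymbol\Delta_\Omega=\sum_{b\in\Omega}w_b\,\mathbf C^{1,b}_{y,y}\mathbf S^b_y-\mathbf I,$$

where $\Omega$ is a finite set of integers $b\ge2$, the weights $w_b$ are positive, and $\mathbf S_y^b$ holds the signs of the output cumulants of order $1+b$. The additional orders do not remove the obstruction.

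**Proposition 1.** *Fix $\Omega$, the weights and a common distribution for all the sources. Suppose that some cumulant of order $1+b$, $b\in\Omega$, is non-zero, and let $\beta$ be the least such $b$. For each $\theta<\theta_3$, and for $N=n_q$ with $q$ a sufficiently large prime power, the three conclusions of Theorem 1 hold for rules driven by $\boldsymbol\Delta_\Omega$. Here anisotropy and symmetry refer to the whole derivative $F'(\mathbf 0)$, and stability refers to the whole operator $F'(\mathbf 0)\mathcal J$.*

**Proof.** Appendix C constructs a deceptive solution whose Jacobian $\mathcal J$ is an $\varepsilon$-shear, with $\varepsilon\to0$ as $q\to\infty$. The proof of Theorem 1 then applies on the space of all matrices. $\square$

### 5.2. Time-varying and non-linear rules

The first bound also holds for updates that use past iterates or other statistics, provided that they remain close to the CII update.

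**Proposition 2.** *Let $\beta\ge2$ and $0<\theta<\theta_1$. For $N$ sufficiently large, any $N$ sources with cumulants $\pm1$ of order $1+\beta$ admit a deceptive solution, a neighborhood of it and a $\mu_0>0$ with the following property. Every sequence $\mathbf B^{(n+1)}=\mathbf B^{(n)}-\mu^{(n)}\mathbf F^{(n)}\mathbf B^{(n)}$ that starts in the neighborhood and satisfies*

$$\|\mathbf F^{(n)}-\boldsymbol\Delta^{(n)}\|\le\theta\|\boldsymbol\Delta^{(n)}\|,\qquad 0<\mu^{(n)}\le\mu_0,\qquad \sum_n\mu^{(n)}=\infty$$

*converges to that solution.*

**Proof.** Apply Lemmas 1 and 2 with $k=1$ and some $\theta'\in(\theta,\theta_1)$. All eigenvalues of $\mathcal J$ then have positive real part, and

$$\|\mathcal J(\mathcal J+\mathrm i\omega\mathcal I)^{-1}\|\le1/\theta'<1/\theta\quad\text{for all real }\omega.$$

Under these conditions, the strict bounded real lemma [5] provides an operator $\mathcal H\succ0$ for which the quadratic form

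$$-2\langle\mathcal H\mathbf E,\mathcal J\mathbf E+\mathbf Z\rangle+\theta^2\|\mathcal J\mathbf E\|^2-\|\mathbf Z\|^2$$

is negative definite in $(\mathbf E,\mathbf Z)$.

Take $\mathbf Z=\mathbf F^{(n)}-\boldsymbol\Delta^{(n)}$, so that $\|\mathbf Z\|\le\theta\|\mathcal J\mathbf E\|+O(\|\mathbf E\|^2)$. One step replaces $\mathbf E$ by $\mathbf E-\mu^{(n)}(\mathcal J\mathbf E+\mathbf Z)+O(\mu^{(n)}\|\mathbf E\|^2)$. For small $\mathbf E$ and $\mu_0$, it therefore multiplies $\langle\mathcal H\mathbf E,\mathbf E\rangle$ by at most $1-\delta\mu^{(n)}$, with a fixed $\delta>0$. $\square$

## 6. Explicit numbers of sources

For the two-rate rule, the number of sources in Theorem 1 can be made explicit.

**Proposition 3.** *Let $\beta\ge3$ be odd, let $q$ be a prime power with $q^2\ge2\beta(q+1)$, and suppose that the first $n_q$ source cumulants share a sign. Then $\mathbf G_q\oplus\mathbf I$ is attracting for the rule (6) whenever*

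$$-1<\theta\le\frac{2q}{\beta(q+1)}-\frac2q. \tag{19}$$

**Proof.** Appendix A shows that, on $\mathbb O$,

$$0\preceq\mathcal Q\preceq\kappa\mathcal I,\qquad \mathcal L\succeq-\frac{2\kappa}q\mathcal I,\qquad \kappa<1+\frac1q. \tag{20}$$

The hypotheses then make both $\mathcal I+\beta\mathcal L$ and $2\mathcal I+\beta\mathcal L-\beta\theta\mathcal Q$ positive definite. If $\mathcal T(\lambda)\mathbf Y=\mathbf 0$ with $\|\mathbf Y\|=1$, taking the inner product with $\mathbf Y$ gives $\lambda^2-a\lambda+b=0$ with $a,b>0$. Hence $\operatorname{Re}\lambda>0$. By Lemma 4, the only other possible eigenvalues are $1\pm\theta$, which are positive. $\square$

In particular, making the symmetric rate the faster one never helps. Table 1 evaluates (19) for the kurtosis.

**Table 1.** Ratios $\gamma=(1+\theta)/(1-\theta)$ up to which the rule (6), with $\beta=3$, has a deceptive attractor (rounded down).

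| $q$ | 7 | 11 | 16 | 31 | 101 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Sources of one sign | 57 | 133 | 273 | 993 | 10303 | $\to\infty$ |
| $\gamma$ | 1.84 | 2.50 | 3.01 | 3.77 | 4.56 | $\to5$ |

By Theorem 2, the kurtosis rule $F(\boldsymbol\Delta)=\boldsymbol\Delta-\frac{12}{13}\boldsymbol\Delta^T$, whose ratio is 25, has no deceptive attracting solution for any number of sources of one sign. It uses the same statistics as CII.

## 7. Conclusions

For small-step rules of the form (2), isotropic convergence at separation forces deceptive attractors once there are enough sources. For cumulants of even order and one sign, a bounded anisotropy removes them in every dimension. We have determined the necessary amount to leading order for large $\beta$ and symmetric rate operators, and exactly when the escape must be monotone.

Three limitations remain. First, for the kurtosis we only know that $5\le\gamma^*(3)\le25$. Second, the upper bounds do not cover mixed signs and do not exclude attracting cycles. Third, the lower bounds concern small steps, since a large step can destabilize a fixed point by overshooting.

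## Appendix A. Proof of Lemma 1 and of (20)

At $\mathbf G_q\oplus\mathbf I$, the operator $\mathcal Q$ fixes the diagonal entries outside the leading $n_q\times n_q$ block and annihilates all other entries outside it. We let $\mathcal P$ do the same. It remains to treat the leading block. Write

$$\mathbf G_q=c(1-t)\sqrt q\;\mathbf V,\qquad \mathbf V=\frac{\mathbf M-\nu\mathbf 1\mathbf 1^T}{\sqrt q},\qquad \nu=\frac{-t}{1-t}.$$

By (10), $0<\nu<1/q$, and $\nu<1/(q+1)$ when $\beta$ is odd.

*The norm of $\mathbf V$.* Since $\mathbf M\mathbf M^T=q\mathbf I+\mathbf 1\mathbf 1^T$, all singular values of $\mathbf V$ on the orthogonal complement of $\mathbf 1$ equal 1. The remaining one is

$$\frac{|1+q(1+qt)|}{(1-t)\sqrt q}. \tag{A.1}$$

For odd $\beta$, the equation $\chi(t)=0$ gives $0<1+qt<q^{-2}$. For even $\beta$, (10) gives $-1/(q-1)<1+qt<0$. In both cases the numerator is at most $1+1/q\le\sqrt q$. Hence $\|\mathbf V\|_2=1$.

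*A trace estimate.* Let $\mathbf X$ be real and supported on the ones of $\mathbf M$. Put $\mathbf u=\mathbf X\mathbf 1$ and $\mathbf v=\mathbf X^T\mathbf 1$. In the sum

$$tr\,(\mathbf X\mathbf M^T)^2=\sum_{i,j,k,l}X_{ij}M_{kj}X_{kl}M_{il},$$

a non-zero term must have $i=k$ or $j=l$, because two distinct rows of $\mathbf M$ share a single one. The sum is therefore $\|\mathbf u\|^2+\|\mathbf v\|^2-\|\mathbf X\|^2$, and

$$q\,tr\,(\mathbf X\mathbf V^T)^2=\|\mathbf u\|^2+\|\mathbf v\|^2-\|\mathbf X\|^2-2\nu\,\mathbf u^T\mathbf M\mathbf v+\nu^2(\mathbf 1^T\mathbf X\mathbf 1)^2.$$

We have $2|\mathbf u^T\mathbf M\mathbf v|\le(q+1)(\|\mathbf u\|^2+\|\mathbf v\|^2)$, and each of $\|\mathbf u\|^2$ and $\|\mathbf v\|^2$ is at most $(q+1)\|\mathbf X\|^2$. It follows that

$$tr\,(\mathbf X\mathbf V^T)^2\ge\begin{cases}-\|\mathbf X\|^2/q&\text{if }0\le\nu\le1/(q+1),\\ -4\|\mathbf X\|^2/q&\text{if }0\le\nu\le1/q.\end{cases} \tag{A.2}$$

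*Proof of Lemma 1.* Define $\mathcal P\mathbf E=\mathbf X\mathbf V^T$, where $\mathbf X=\mathbf M\odot(\mathbf E\mathbf V)$. This operator is symmetric, and $\langle\mathcal P\mathbf E,\mathbf E\rangle=\|\mathbf X\|^2\le\|\mathbf E\|^2$. By (A.2),

$$\langle\mathcal K\mathcal P\mathbf E,\mathcal P\mathbf E\rangle=tr\,(\mathbf X\mathbf V^T)^2\ge-4\|\mathbf E\|^2/q.$$

Substituting (9) into (4) gives

$$\mathcal Q\mathbf E=\kappa\Big[\big(\mathbf M+t^{\beta-1}(\mathbf 1\mathbf 1^T-\mathbf M)\big)\odot(\mathbf E\mathbf V)\Big]\mathbf V^T,\qquad \kappa=\frac{1-t}{1-t^\beta}. \tag{A.3}$$

Thus $\|\mathcal Q-\mathcal P\|\le\max(|\kappa-1|,\kappa|t|^{\beta-1})=O(1/q)$, which proves (8). $\square$

*Proof of (20).* Let $\beta$ be odd. Then $\kappa<1+1/q$, and (A.3) gives $0\preceq\mathcal Q\preceq\kappa\mathcal I$. Put $\eta=|t|^{(\beta-1)/2}\le1/q$. Split a matrix $\mathbf Y$ into its part $\mathbf Y_1$ on the ones of $\mathbf M$ and the remainder $\mathbf Y_0$, and define

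$$\mathcal U\mathbf Y=\sqrt\kappa\,(\mathbf Y_1+\eta\mathbf Y_0)\mathbf V^T.$$

Then $\mathcal Q=\mathcal U\mathcal U^*$ on the leading block, so every non-zero eigenvalue of $\mathcal L$ is an eigenvalue of $\mathcal U^*\mathcal K\mathcal U$. By (A.2) and $\|\mathbf V\|_2=1$,

$$\langle\mathcal K\mathcal U\mathbf Y,\mathcal U\mathbf Y\rangle\ge-\kappa\Big(\frac{\|\mathbf Y_1\|^2}{q}+\frac{2\|\mathbf Y_1\|\|\mathbf Y_0\|}{q}+\frac{\|\mathbf Y_0\|^2}{q^2}\Big)\ge-\frac{2\kappa}q\|\mathbf Y\|^2.\qquad\square$$

## Appendix B. Proof of Lemma 4

Let $\mathcal R=\mathcal I-\theta\mathcal K$ and $\delta=(1-\lambda)^2-\theta^2\ne0$. Since $\mathcal K^2=\mathcal I$, we have $(\mathcal R-\lambda\mathcal I)^{-1}=((1-\lambda)\mathcal I+\theta\mathcal K)/\delta$, and hence

$$\mathcal Z:=(\mathcal R-\lambda\mathcal I)^{-1}\mathcal R\mathcal K=\frac{(1-\theta^2-\lambda)\mathcal K+\theta\lambda\mathcal I}{\delta}.$$

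Now $\mathcal R\mathcal J-\lambda\mathcal I=(\mathcal R-\lambda\mathcal I)(\mathcal I+\beta\mathcal Z\mathcal Q)$, and

$$\det(\mathcal I+\beta\mathcal Z\mathcal Q)=\det(\mathcal I+\beta\mathcal Q^{1/2}\mathcal Z\mathcal Q^{1/2})=\det\big(\mathcal T(\lambda)/\delta\big).\qquad\square$$

## Appendix C. The solution used in Proposition 1

Let $C_s^{1+b}$ be the common source cumulant of order $1+b$, and put

$$f(x)=\sum_{b\in\Omega}w_b|C_s^{1+b}|x^b=f_\beta x^\beta+O(x^{\beta+1}),\qquad f_\beta>0.$$

Define $c_0>0$ by $qf_\beta c_0^{1+\beta}=1$. Consider the matrices (9) with

$$-\frac1{q-1}\le t\le-\frac1{q+1},\qquad \frac{c_0}2\le c\le2c_0.$$

For large $q$ we have $q+1+q^2t^{1+b}>0$ for all $b\in\Omega$. The output cumulants therefore have the signs of the source cumulants. Near these matrices, $\boldsymbol\Delta_\Omega=\mathbf Gf(\mathbf G)^T-\mathbf I$, with $f$ applied entrywise.

Put $r=f(ct)/f(c)$, which is $O(q^{-2})$ uniformly on the rectangle. The equation $\boldsymbol\Delta_\Omega=\mathbf 0$ reduces to

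$$1+qt+qr\big(1+(q-1)t\big)=0,\qquad q\,cf(c)(1-t)(1-r)-1=0.$$

On the two edges where $t$ is extreme, the first left-hand side equals $-1/(q-1)<0$ and $(1+2qr)/(q+1)>0$. On the two edges where $c$ is extreme, the second tends uniformly to $2^{-1-\beta}-1<0$ and $2^{1+\beta}-1>0$. The Poincaré–Miranda theorem gives a common zero.

At this zero, $0<\nu\le1/q$ and the numerator of (A.1) is at most 2. So $\|\mathbf V\|_2=1$ for large $q$, and the operator $\mathcal P$ of Appendix A satisfies the first two conditions of (8) with $\varepsilon=4/q$. The Jacobian is

$$\mathcal J\mathbf E=\mathbf E+\mathcal K\big[(\boldsymbol\Gamma\odot(\mathbf E\mathbf V))\mathbf V^T\big],\qquad \boldsymbol\Gamma=\frac{1-t}{1-r}\cdot\frac{c\,f'(\mathbf G)}{f(c)}.$$

As $q\to\infty$, both $c$ and $t$ tend to zero. The entries of $\boldsymbol\Gamma$ then tend to $\beta$ on the ones of $\mathbf M$ and to $0$ elsewhere. Hence $\|\mathcal J-\mathcal I-\beta\mathcal K\mathcal P\|\to0$. $\square$
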